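\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage[page]{appendix}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{frontmatter}

\title{A Simple Proof of the Regret Bound for Buying and Selling Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an aggregator that \emph{buys} demand reductions at a posted price
and \emph{sells} them in a two-settlement market, knowing neither its
customers' affine demand curve nor the distribution of the demand shocks.
Khezeli and Bitar proposed a myopic policy whose price is perturbed on day $t$
with probability of order $t^{-r}$. They bounded its \emph{regret} over $T$
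days by $O(T^{1-r}+\log(T)T^r)$, which is $O(\log(T)\sqrt{T})$ at $r=1/2$. We
give a short, self-contained proof of their theorem. A single inequality for the
cumulative prediction error of a least squares line controls both the price and
the forward contract. The proof needs no eigenvalue estimate, no growth rate for
the price dispersion, and no concentration inequality. It also removes the
bi-Lipschitz assumption on the shock distribution, and repairs a bound on the
posted prices in the original argument.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Households take part in wholesale electricity markets through
\emph{aggregators}, which pay them to curtail their consumption and resell the
total curtailment as demand response (DR). Each day, an aggregator has to choose
a DR price and a forward contract before it sees how its customers respond.
Varying the price reveals the demand curve, but costs profit. Khezeli and Bitar
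\cite{KB}, building on \cite{KLB}, address this conflict with the
\emph{randomly perturbed myopic policy} (RPMP). On most days the policy trusts
its least squares estimates. With probability $\eta t^{-r}$ on day $t$, it
instead posts the average of its past prices plus a fixed increment. Their main
result \cite[Theorem~1]{KB} states that for each $r\in(0,1)$ there are finite
positive constants $C_0,C_1,C_2$ such that the regret satisfies
\begin{equation}\label{eq:KB}
\Delta(T)\le C_0+C_1\log(T)+\frac{C_2}{1-r}\,T^{1-r}+\frac{C_2}{r}\log(T)T^r
\quad\text{for all } T\ge3.
\end{equation}

Their proof uses seven lemmas. It bounds the parameter error on each day by
combining a matrix recursion, an estimate of the smallest eigenvalue of the
design matrix, a lower bound on the price dispersion, and an inverse moment
bound for the number of perturbations. It then bounds the error in the contract
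by the Dvoretzky--Kiefer--Wolfowitz inequality, assuming that the distribution
function of the shocks is bi-Lipschitz.

\emph{Contribution:} \ We prove \eqref{eq:KB}, for the same policy and under
weaker assumptions, by studying how well the fitted line \emph{predicts} demand.
Its expected squared errors at the posted prices add up to $O(\log(T))$, whether
or not the prices are dispersed. Two observations turn this fact into the
theorem. First, the fitted line is independent of the coin that decides on the
next perturbation. An error in its slope is therefore exposed as a prediction
error with probability at least $\eta T^{-r}$, and so the expected squared slope
errors add up to $O(\log(T)T^r)$. This replaces the eigenvalue, dispersion, and
inverse moment estimates. Second, the loss from the contract is bounded by an
$L^1$ distance between distribution functions, which the same inequality
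controls. This replaces the analysis of quantiles, and makes the bi-Lipschitz
assumption unnecessary.

\emph{Related Work:} \ We know of no proof of \eqref{eq:KB} other than the one
in \cite{KB}. Its route through the smallest eigenvalue is the usual one in
dynamic pricing \cite{dBZ,KZ,QB,WZ}. One could shorten it by quoting a
self-normalized martingale inequality \cite{APS} in place of the matrix
recursion, but its other steps would remain.

The tools used here are not new. Logarithmic bounds on cumulative prediction
error are classical in stochastic regression and adaptive control
\cite{LW,Wei,Guo}. Our Lemma~\ref{lem:pred} is a scalar form of the argument of
Lai and Wei \cite{LW}, which we derive through the recursive residuals of Brown,
Durbin, and Evans \cite{BDE}. The proof of \cite[Lemma~5]{KB} also follows Lai
and Wei. It discards a nonnegative term at each step, and those terms are the
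prediction errors on which our proof is built. Dividing a prediction error by an
exploration probability is the standard analysis of $\epsilon$-greedy bandit
policies with a regression oracle; see Foster and Rakhlin \cite{FR20,FR23}, who
build on Abe and Long \cite{AL}. The splitting of the profit in
Lemma~\ref{lem:loss} is taken from \cite{KB}, and the integral formula for the
contract loss is familiar from the data-driven newsvendor problem \cite{CM}. Our
contribution is to combine these ideas for the RPMP. The proof of the theorem
invokes no result from these papers.

\emph{Organization:} \ Section~\ref{sec:model} recalls the model and bounds the
loss on a single day. Section~\ref{sec:learning} states the prediction error
inequality. Section~\ref{sec:results} describes the policy and states the
theorem. The Appendix contains a table of notation and all proofs.

\section{Model}\label{sec:model}

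We use the model of \cite{KB}, with days indexed by $t=1,2,\ldots$.

\subsection{Market and Demand Model}

On day $t$ the aggregator sells a forward contract $Q_t$ at a deterministic,
known day-ahead price $\pi_t$, and posts a DR price $p_t$. Its customers then
reduce their demand by
\[
D_t=ap_t+b+\eps_t .
\]
The unknown pair $(a,b)$ lies in a known rectangle
$\Theta:=[\underline a,\overline a]\times[0,\overline b]$ with
$\underline a>0$. A shortfall or a surplus relative to $Q_t$ is settled at
real-time prices that are independent of the shocks, with means $\mu^-$ and
$\mu^+$, respectively.

\begin{assumption}\label{ass:price}
For every $t$, we have $\max\{0,\mu^+\}<\pi_t<\mu^-$.
\end{assumption}

\begin{assumption}\label{ass:shock}
The shocks $\eps_t$ are independent and identically distributed, have mean zero,
and satisfy $|\eps_t|\le\eps_{\max}<\infty$.
\end{assumption}

We write $F$ for the distribution function of the shocks and $\sigma^2$ for
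their variance. In \cite{KB}, $F$ is also required to be bi-Lipschitz on the
range of the shocks. Here it may have atoms and gaps.

\subsection{Aggregator Profit and Regret}

With $D=ap+b+\eps_t$, a fixed pair $(Q,p)\in\R^2$ earns the expected profit
\[
r_t(Q,p):=\pi_tQ+\E\big[\mu^+[D-Q]^+-\mu^-[Q-D]^+-pD\big].
\]
An oracle that knows $(a,b)$ and $F$ earns $r_t^*:=\sup_{\R^2}r_t$. The
\emph{$T$-period regret} of a policy is
\[
\Delta(T):=\sum_{t=1}^T\E\big[r_t^*-r_t(Q_t,p_t)\big].
\]
For a distribution function $G$, let $G^{-1}(\alpha):=\inf\{z:G(z)\ge\alpha\}$
and $\|G-F\|_1:=\int_\R|G(z)-F(z)|\,dz$. Define
\[
p_t^*:=\frac12\Big(\pi_t-\frac ba\Big),\qquad
\alpha_t:=\frac{\pi_t-\mu^+}{\mu^--\mu^+}\in(0,1).
\]

\begin{lemma}[One-Period Loss]\label{lem:loss}
If $Q=ap+b+G^{-1}(\alpha_t)$ for some distribution function $G$, then
\[
r_t^*-r_t(Q,p)\le a(p-p_t^*)^2+(\mu^--\mu^+)\|G-F\|_1 .
\]
\end{lemma}

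Taking $G=F$ shows that the price $p_t^*$ and the contract
$Q_t^*:=ap_t^*+b+F^{-1}(\alpha_t)$ are optimal.

\section{Demand Model Learning}\label{sec:learning}

\subsection{Parameter and Quantile Estimation}

Fix two distinct initial prices $p_1$ and $p_2$. For $t\ge2$, let $(a_t,b_t)$ be
the slope and intercept of the least squares line for the points $(p_k,D_k)$,
$k\le t$. Let $(\wh a_t,\wh b_t)$ be the Euclidean projection of $(a_t,b_t)$
onto $\Theta$. Projection onto a rectangle acts on each coordinate separately,
so
\begin{equation}\label{eq:proj}
|\wh a_t-a|\le|a_t-a|,\qquad |\wh b_t-b|\le|b_t-b|.
\end{equation}
The quantiles of $F$ are estimated by those of $\wh F_t$, the empirical
distribution function of the residuals $D_k-\wh a_tp_k-\wh b_t$, $k\le t$.

\subsection{A Bound on Prediction Error}

Let $\bar p_t$ and $\bar\eps_t$ be the averages of the first $t$ prices and
shocks, and put
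\[
\delta_t:=a_t-a,\qquad x_t:=p_{t+1}-\bar p_t,\qquad
S_t:=\sum_{k=1}^t(p_k-\bar p_t)^2 .
\]
A least squares line passes through the centroid of the data. Its error at an
arbitrary price $p$ is therefore
\begin{equation}\label{eq:line}
(a_tp+b_t)-(ap+b)=\bar\eps_t+\delta_t(p-\bar p_t).
\end{equation}
In particular, the slope contributes $x_t\delta_t$ to the error at the next
price.

Throughout, $C$ denotes a finite positive constant that may change at each
occurrence. It depends only on $\Theta$, $\mu^\pm$, $\eps_{\max}$, the decisions
on the first two days, and the parameters $\eta$ and $\rho$ of
Section~\ref{sec:results}.

\begin{lemma}[Cumulative Prediction Error]\label{lem:pred}
Let $M\ge1$ be a constant. Suppose that, for every $t$, the price $p_t$ is a
function of $\eps_1,\ldots,\eps_{t-1}$ and $|p_t|\le M$. Then, for all $T\ge2$,
\[
\E\Big[S_T\delta_T^2+\sum_{t=2}^{T-1}x_t^2\delta_t^2\Big]\le CM^3\log(T).
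\]
\end{lemma}

The reason is that each poor prediction raises the residual sum of squares of
the fit, and that sum can never exceed the sum of the squared shocks.

\section{Buying and Selling with No-Regret}\label{sec:results}

\subsection{Randomly Perturbed Myopic Policy (RPMP)}

Fix $\eta\in(0,1]$, $\rho>0$, $r\in(0,1)$, and deterministic decisions
$(Q_1,p_1)$ and $(Q_2,p_2)$ with $p_1\ne p_2$. Let $\xi_3,\xi_4,\ldots$ be
Bernoulli variables with means $q_t:=\eta t^{-r}$, independent of each other and
of the shocks. For $t\ge2$, the myopic price is
$\wh p_{t+1}:=\frac12(\pi_{t+1}-\wh b_t/\wh a_t)$, and the RPMP
sets\footnote{The contract is written in \cite{KB} with
$\frac12(\wh a_t\pi_{t+1}+\wh b_t)$, which equals $\wh a_t\wh p_{t+1}+\wh b_t$.}
\begin{align}
Q_{t+1}&=\wh a_t\wh p_{t+1}+\wh b_t+\wh F_t^{-1}(\alpha_{t+1}),\label{eq:Q}\\
p_{t+1}&=\begin{cases}
\wh p_{t+1},&\text{if }\xi_{t+1}=0,\\
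\bar p_t+\rho,&\text{if }\xi_{t+1}=1.
\end{cases}\label{eq:p}
\end{align}

The initial, myopic, and optimal prices are bounded in absolute value by
$B:=\max\{1,|p_1|,|p_2|,\mu^-+\overline b/\underline a\}$. The perturbed prices
need more care. The proof in \cite{KB} bounds all prices by $\mu^-/2+\rho$.
However, a perturbation on day $t$ raises the average price by $\rho/t$, so a
long enough run of perturbations exceeds any constant. A random bound is
sufficient.

\begin{lemma}[Price Envelope]\label{lem:env}
There is a random variable $M\ge1$, determined by the sequence $\{\xi_t\}$
alone, such that $K:=\E[M^5]<\infty$ and the RPMP satisfies $|p_t|\le M$ for
all $t$.
\end{lemma}

\subsection{A Bound on Regret}

\begin{theorem}[Sub-linear Regret]\label{thm:main}
Let $r\in(0,1)$. Under Assumptions~\ref{ass:price} and~\ref{ass:shock}, the
regret of the RPMP satisfies
\[
\Delta(T)\le CK\Big(\frac{T^{1-r}}{1-r}+\log(T)T^r\Big)
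\quad\text{for all }T\ge3 .
\]
In particular, \eqref{eq:KB} holds with $C_2=CK$ and any $C_0,C_1>0$.
\end{theorem}

The proof separates three losses. The perturbations cost $O(T^{1-r})$, the
myopic prices cost $O(\log(T)T^r)$, and the contracts cost a further
$O(\sqrt{T\log(T)})$. The third rate is the geometric mean of the first two, so
it is absorbed by their sum. The choice $r=1/2$ gives
$\Delta(T)=O(\log(T)\sqrt T)$.

The next two remarks complete the comparison with \cite{KB}. They are proved in
Appendix~\ref{app:remarks}, and are not used in the proof of the theorem.

\begin{remark}[Dependence on $r$]\label{rem:r}
The statement of \cite[Theorem~1]{KB} allows its constants to depend on $r$,
although those computed there from the deterministic price bound do not. If
$\eta<1$, our constant $K$ can be bounded independently of $r$. If $\eta=1$, no
constants satisfy \eqref{eq:KB} for all $r\in(0,1)$ simultaneously.
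\end{remark}

\begin{remark}[Convergence of the Decisions]\label{rem:conv}
If $F$ is bi-Lipschitz on the range of the shocks, our estimates also recover
the observation in \cite{KB} that $p_t-p_t^*$ and $Q_t-Q_t^*$ tend to zero in
mean square.
\end{remark}

\section{Conclusion}

The regret bound of Khezeli and Bitar follows from one inequality for the
prediction error of a least squares line, and it holds for every bounded,
zero-mean shock distribution. It would be of interest to find an equally short
argument for demand curves that drift over time.

\begin{appendices}

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\hline\hline
Notation & Definition\\
\hline
$p_t$, $\wh p_t$, $p_t^*$ & Posted, myopic, and optimal prices\\
$\bar p_t$, $\bar\eps_t$ & Averages of the first $t$ prices and shocks\\
$x_t$ & Offset $p_{t+1}-\bar p_t$ of the next price\\
$S_t$ & Centered sum of squares of the first $t$ prices\\
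$\delta_t$ & Error $a_t-a$ of the least squares slope\\
$\xi_t$, $q_t$ & Perturbation indicator and its mean $\eta t^{-r}$\\
$M$, $K$ & Bound on all prices and its fifth moment\\
\hline
\end{tabular}
\end{center}

\section{Proof of Lemma \ref{lem:loss}}

Put $y:=Q-ap-b$. We have $\E[y-\eps_t]^+=\int_{-\infty}^yF(z)\,dz$ and, since
the shock has mean zero, $\E[\eps_t-y]^+=\E[y-\eps_t]^+-y$. Hence every pair
$(Q,p)$ satisfies
\begin{equation}\label{eq:split}
r_t(Q,p)=(\pi_t-p)(ap+b)+(\mu^--\mu^+)h(y),
\end{equation}
where $h(y):=\alpha_ty-\int_{-\infty}^yF(z)\,dz$. The first term is a quadratic
in $p$ that falls short of its maximum by $a(p-p_t^*)^2$. If
$y=G^{-1}(\alpha_t)$, then $G\ge\alpha_t$ to the right of $y$ and $G<\alpha_t$
to the left. Thus, for $y'$ on either side of $y$,
\[
h(y')-h(y)=\int_y^{y'}(\alpha_t-F)\,dz\le\int_y^{y'}(G-F)\,dz\le\|G-F\|_1 .
\]
Taking the supremum over $y'$ proves the lemma.

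\section{Proof of Lemma \ref{lem:pred}}

Let $J_t:=\sum_{k\le t}(D_k-a_tp_k-b_t)^2$. The least squares residuals are
orthogonal to every affine function of price. Consequently, adding
$u+v(p-\bar p_t)$ to the fitted line changes its sum of squared residuals on
days $1,\ldots,t$ to
\begin{equation}\label{eq:pyth}
J_t+tu^2+S_tv^2 .
\end{equation}

Put $g_t:=\bar\eps_t+x_t\delta_t$. By \eqref{eq:line}, the line fitted on day
$t$ has residual $z:=\eps_{t+1}-g_t$ on day $t+1$. Write the next fitted line as
this one plus $u+v(p-\bar p_t)$. Then \eqref{eq:pyth} and the Cauchy--Schwarz
inequality, applied to $z=u+vx_t+(z-u-vx_t)$, give
\[
J_{t+1}-J_t=tu^2+S_tv^2+(z-u-vx_t)^2\ge\frac{z^2}{w_t},
\qquad w_t:=\frac1t+\frac{x_t^2}{S_t}+1 .
\]
Applied to the true line, \eqref{eq:line} and \eqref{eq:pyth} give
$\sum_{k\le T}\eps_k^2=J_T+T\bar\eps_T^2+S_T\delta_T^2$. Summing the increments
of $J_t$, we obtain
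\[
S_T\delta_T^2+\sum_{t=2}^{T-1}\frac{(\eps_{t+1}-g_t)^2}{w_t}
\le\sum_{k=1}^T\eps_k^2 .
\]
The shock $\eps_{t+1}$ has mean zero and is independent of $(g_t,w_t)$, so the
summand on the left has mean $\E[(\sigma^2+g_t^2)/w_t]$. Therefore
\begin{equation}\label{eq:mean}
\E\Big[S_T\delta_T^2+\sum_{t=2}^{T-1}\frac{g_t^2}{w_t}\Big]
\le2\sigma^2+\sigma^2\,\E\sum_{t=2}^{T-1}\Big(1-\frac1{w_t}\Big).
\end{equation}

The update $S_{t+1}=S_t+\frac{t}{t+1}x_t^2$ shows that
$w_t=(t+1)S_{t+1}/(tS_t)$. Since $1-1/w\le\log(w)$ and $S_T\le TM^2$, the last
sum in \eqref{eq:mean} is at most
\[
\sum_{t=2}^{T-1}\log(w_t)=\log\Big(\frac{TS_T}{2S_2}\Big)\le CM\log(T).
\]
Also $w_t\le2+4M^2/S_2\le CM^2$, so \eqref{eq:mean} yields
$\E[S_T\delta_T^2+\sum_tg_t^2]\le CM^3\log(T)$. The lemma follows because
$x_t^2\delta_t^2\le2g_t^2+2\bar\eps_t^2$ and $\E[\bar\eps_t^2]=\sigma^2/t$.

\section{Proof of Lemma \ref{lem:env}}\label{app:env}

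If $\xi_t=0$, then $\bar p_t$ is a convex combination of $\bar p_{t-1}$ and
$\wh p_t\in[-B,B]$. If $\xi_t=1$, then $\bar p_t=\bar p_{t-1}+\rho/t$. By
induction, $|\bar p_t|\le B+\rho\sum_{k=3}^t\xi_k/k$. Hence
$|p_t|\le M:=B+\rho+\rho Z$, where $Z:=\sum_{k\ge3}\xi_k/k$. All moments of $M$
are finite, since
\[
\E[e^Z]=\prod_{k\ge3}\big(1+q_k(e^{1/k}-1)\big)
\le\exp\Big(2\sum_{k\ge3}k^{-1-r}\Big)<\infty .
\]

\section{Proof of Theorem \ref{thm:main}}

All sums over $t$ in this proof run from $2$ to $T-1$. Once the whole sequence
$\{\xi_t\}$ is fixed, the shocks keep their joint law, $M$ is a constant, and
each price is a function of the earlier shocks. We may thus apply
Lemma~\ref{lem:pred} conditionally, multiply by $M^2$, and average:
\begin{equation}\label{eq:key}
\E\Big[M^2\Big(S_T\delta_T^2+\sum_tx_t^2\delta_t^2\Big)\Big]\le CK\log(T)
\quad\text{for all }T\ge2 .
\end{equation}

Adding $\wh a_t\wh p_{t+1}+\wh b_t-ap_{t+1}-b$ to the residual
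$D_k-\wh a_tp_k-\wh b_t$ gives $\eps_k+s_{k,t}$, where
\[
s_{k,t}:=(\wh a_t-a)(p_{t+1}-p_k)+\wh a_t(\wh p_{t+1}-p_{t+1}).
\]
Let $G_t$ be the empirical distribution function of $\eps_k+s_{k,t}$, $k\le t$.
Then \eqref{eq:Q} reads $Q_{t+1}=ap_{t+1}+b+G_t^{-1}(\alpha_{t+1})$. Put
$d_t:=|p_{t+1}-\wh p_{t+1}|$. The first two days cost at most $C$, so
Lemma~\ref{lem:loss} gives
\begin{equation}\label{eq:three}
\Delta(T)\le C+C\sum_t\E\Big[d_t^2+(\wh p_{t+1}-p_{t+1}^*)^2+\|G_t-F\|_1\Big].
\end{equation}
We bound the three terms in order.

\emph{Perturbations.} By \eqref{eq:p}, $d_t\le C\xi_{t+1}(1+|\bar p_t|)$. Since
$\xi_{t+1}$ is independent of $\bar p_t$, and $|\bar p_t|\le M$,
\begin{equation}\label{eq:pert}
\sum_t\E[d_t+d_t^2]\le CK\sum_tq_{t+1}\le CK\,\frac{T^{1-r}}{1-r}.
\end{equation}

\emph{Myopic prices.} Setting $p=0$ in \eqref{eq:line} gives
$b_t-b=\bar\eps_t-\bar p_t\delta_t$. The map $(a,b)\mapsto b/a$ is Lipschitz on
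$\Theta$, so \eqref{eq:proj} implies
\begin{equation}\label{eq:lip}
(\wh p_{t+1}-p_{t+1}^*)^2\le C\bar\eps_t^2+C(1+\bar p_t^2)\delta_t^2 .
\end{equation}
The variable $\xi_{t+1}$ is independent of $(\bar p_t,\delta_t)$ and has mean at
least $q_T$. Moreover, $x_t=\rho$ whenever $\xi_{t+1}=1$. Hence
\[
q_T\,\E\big[(1+\bar p_t^2)\delta_t^2\big]
\le\E\big[\xi_{t+1}(1+\bar p_t^2)\delta_t^2\big]
\le\frac{2}{\rho^2}\,\E\big[M^2x_t^2\delta_t^2\big].
\]
Summing over $t$, and using \eqref{eq:key} and $\E[\bar\eps_t^2]=\sigma^2/t$, we
obtain
\begin{equation}\label{eq:price}
\sum_t\E\big[(\wh p_{t+1}-p_{t+1}^*)^2\big]\le CK\log(T)T^r .
\end{equation}

\emph{Contracts.} Let $F_t$ be the empirical distribution function of
$\eps_1,\ldots,\eps_t$. The difference $F_t(z)-F(z)$ has mean zero and variance
at most $1/t$, and it vanishes for $|z|>\eps_{\max}$. Thus
$\E\|F_t-F\|_1\le2\eps_{\max}/\sqrt t$. Moving one of $t$ points by $s$ changes
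their empirical distribution function by $|s|/t$ in $L^1$. Together with
\eqref{eq:proj} and $|p_{t+1}-p_k|\le|x_t|+|p_k-\bar p_t|$, this gives
\[
\|G_t-F_t\|_1\le\frac1t\sum_{k=1}^t|s_{k,t}|
\le|x_t\delta_t|+\sqrt{S_t\delta_t^2/t}+\overline a\,d_t .
\]
Since $M\ge1$, the Cauchy--Schwarz inequality and \eqref{eq:key}, used at
horizons $T$ and $t$ respectively, show that
\[
\sum_t\E|x_t\delta_t|\le\sqrt{CKT\log(T)},\qquad
\E\sqrt{S_t\delta_t^2/t}\le\sqrt{CK\log(T)/t}.
\]
As $\sum_tt^{-1/2}\le2\sqrt T$ and $K\ge1$, it follows that
\begin{equation}\label{eq:contract}
\sum_t\E\|G_t-F\|_1\le CK\sqrt{T\log(T)}+\overline a\sum_t\E[d_t].
\end{equation}

Substituting \eqref{eq:pert}, \eqref{eq:price}, and \eqref{eq:contract} into
\eqref{eq:three}, and using $\sqrt{T\log(T)}\le T^{1-r}+\log(T)T^r$, proves the
theorem. \hfill$\blacksquare$

\section{Proofs of Remarks \ref{rem:r} and \ref{rem:conv}}\label{app:remarks}

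Let $N_t:=\sum_{k=3}^t\xi_k$.

\emph{Remark~\ref{rem:r} for $\eta<1$.} Put $\lambda:=(1+\eta)/2$, and let
$\tau$ be the last $t$ with $N_t>\lambda t$, or zero if there is none.
Hoeffding's inequality gives
$\mathbb P\{N_t>\lambda t\}\le e^{-2(\lambda-\eta)^2t}$, so the moments of
$\tau$ are bounded independently of $r$. We claim that Lemma~\ref{lem:env} holds
with $M:=B+\rho\max\{\tau,1/(1-\lambda)\}$. For $t\le\tau$, \eqref{eq:p} gives
$|p_{t+1}|\le B+\rho t\le M$. For $t>\tau$, if the first $t$ prices are bounded
by $M$, then $|\bar p_t|\le B+\lambda(M-B)\le M-\rho$, and so $|p_{t+1}|\le M$.

\emph{Remark~\ref{rem:r} for $\eta=1$.} Take $r=1/T$. For $3\le t\le T$ we have
$1-q_t\le\log(T)/T$ and, by Appendix~\ref{app:env},
$|\bar p_{t-1}|\le B+\rho\log(T)$. Hence
$t(\bar p_t-\bar p_{t-1})\ge\rho-C(1-\xi_t)\log(T)$, which gives
$\E[\bar p_T]\ge\rho\log(T)-C$. By \eqref{eq:split} and Jensen's inequality, for
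large $T$,
\[
\Delta(T)\ge a\sum_{t=1}^T\E\big[(p_t-p_t^*)^2\big]
\ge aT\big(\E[\bar p_T]-B\big)^2\ge\tfrac12a\rho^2T\log^2(T).
\]
With constants independent of $r$, the right side of \eqref{eq:KB} would be only
$O(T\log(T))$.

\emph{Remark~\ref{rem:conv}.} The update for $S_t$ gives
$S_t\ge\frac23\rho^2N_t$, and $N_t/\log(t)\to\infty$ in probability by
Chebyshev's inequality. So \eqref{eq:key} implies that $\delta_t\to0$ in
probability. The same holds for $\bar\eps_t$ and $d_t$, hence for
$\max_k|s_{k,t}|$ and, by \eqref{eq:lip}, for $p_{t+1}-p_{t+1}^*$. If $L$ is the
bi-Lipschitz constant, then $|F_t^{-1}-F^{-1}|\le L\sup_z|F_t(z)-F(z)|$, and
therefore
\[
|Q_{t+1}-Q_{t+1}^*|\le a|p_{t+1}-p_{t+1}^*|+\max_{k\le t}|s_{k,t}|
+L\sup_z|F_t(z)-F(z)| .
\]
The last term tends to zero by the Glivenko--Cantelli theorem. Both decision
errors are bounded by $CM$, so dominated convergence gives their convergence in
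mean square.

\end{appendices}

\end{document}
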